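# TrendPull: Near-Optimal Signature Budgets for Pull-Based Personalized Gaussian Mean Estimation

Claude

*Autonomous unpublished manuscript*

Pull-based personalized learning lets a client inspect short signatures of its peers and then download $K$ full models. We ask how many bits the first step requires. We study one aggregation round of high-dimensional Gaussian mean estimation with a known noise level, in which at least $S=pN$ of the $N$ peers share the client's optimum and the other optima are arbitrary. For $K\le S\le c\min\{N,K^2\}$, with $c$ a small constant, we prove that reducing the error by a factor $K/2$ with $K$ pulls requires $\Omega(K^2/p)$ control bits, even with unlimited interaction. Protocols that score each peer separately and pull the top $K$ require $\Omega(K^3/p)$ bits, whatever signature and score they use. Both bounds are tight up to logarithmic factors. The first is attained by *TrendPull*, a polynomial-time protocol that accepts a nearby peer only if it does not continue the trend of the models already pulled. In this regime, ranking by similarity is therefore suboptimal by a factor of $K$, up to logarithms.

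CCS Concepts: • **Theory of computation** → **Communication complexity**; • **Networks** → *Peer-to-peer networks*.

Additional Key Words and Phrases: personalized federated learning, peer selection, model signatures, lower bounds

## 1 Introduction

In personalized decentralized federated learning (PDFL), a client improves its model by averaging it with those of similar peers. SemanticDFL, by Dogani et al. [1], divides this task between two planes. A control plane routes compact signatures through an overlay to locate the $K$ most similar peers, and a data plane transfers their models. Its convergence bound has a variance term of order $\sigma^2/K$ and takes the recall of the search as an assumption. Its lower bound concerns oblivious mixing. This leaves open how small the control plane can be, and whether the $K$ most similar peers are the right target.

**Challenges.** Three difficulties arise.

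- *Small biases matter.* A squared bias of order $\sigma^2/K$, shared by the pulled peers, is as large as the variance of their average. In any one model it is hidden by noise $K$ times larger.
- *Overlays are interactive.* A lower bound must allow the network to pool its knowledge and concentrate on promising peers.
- *Dissimilar peers are arbitrary.* An upper bound cannot rely on separated clusters.

**Our Proposal.** *TrendPull* controls the bias of the average without certifying each peer as similar. It has three components:

i) *One-bit measurements* of each model, which need no bound on its norm.

ii) *Decreasing signature lengths* along a public random order of the peers.

iii) *A trend test*, which compares a candidate with the least-squares slope of the models pulled so far. The slope shrinks as models accumulate, so later tests need fewer bits.

**Our Contribution.** For the one-round Gaussian model of Sec. 2, we prove lower bounds for all interactive protocols and for all ranking protocols, and we match both up to logarithms. To our knowledge, neither trade-off between signature bits and pulls was known.

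**Our Findings.** Let $M$ be the model dimension, $B$ the number of control bits and $L$ the number of pulls.

- **Limit for every protocol.** If $p\le1/2$ and $M\ge100S+k^2$, a worst-case error reduction by a factor $k$ requires $k=O(1+pL+\sqrt{p(B+N)})$ (Thm. 2a).
- **Limit for ranking.** For ranking protocols, the square root becomes a cube root (Thm. 2b).
- **Tightness.** For $K\le S\le c\min\{N,K^2\}$ and $M\ge C(S+K^2\log^2K\log N)$, both limits are attained up to logarithms at $L=K$ and $k=K/2$ (Cor. 1). When $S=K$, the best average signature length is $\tilde\Theta(K)$ bits, against $\tilde\Theta(K^2)$ for ranking.

## 2 Background and Related Work

### 2.1 Preliminaries

**Models.** Node $0$ is the client and nodes $1,\dots,N$ are its peers. Node $j$ has an unknown optimum $\theta_j\in\mathbb R^M$ and holds the local model
$$X_j=\theta_j+Z_j,\qquad Z_j\sim\mathcal N\big(0,\tfrac{\sigma^2}{M}I\big)\ \text{independently}.$$
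This is the result of one unit step of SGD on $\frac12\|w-\theta_j\|^2$ with Gaussian gradient noise. Write $\delta_j=\theta_j-\theta_0$. Peer $j$ is *$\varepsilon$-similar* if $\|\delta_j\|^2\le\varepsilon\sigma^2$. An instance is *$\varepsilon$-admissible* if at least $S$ peers are $\varepsilon$-similar, where $S\ge1$ is an integer. We put $p=S/N$.

**Protocols.** All nodes share public coins, and each peer has a link to the client. At each step the client chooses a peer, using everything it has seen. It either *pulls* that peer's model exactly or has one *control bit* sent on that peer's link. The direction of the bit is determined by the coins and the earlier bits on the link. A bit sent by peer $j$ depends on these and on $X_j$. Finally, the client outputs $\hat\theta$.

A *$(B,L)$-protocol* always uses at most $B$ control bits and $L$ pulls. It has *speedup $k$* if $\mathbb E\|\hat\theta-\theta_0\|^2\le\sigma^2/k$ on every $0$-admissible instance.

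This model covers overlays whose messages are self-delimiting, whose addresses are counted, and whose timing carries no information. If such an overlay uses $B$ bits for construction and search, the client can simulate it with $O(B+N)$ bits by polling every peer once and relaying all messages.

**Ranking protocols.** In a *ranking protocol*, the conversation on link $j$, including its length, depends only on $X_0$, $X_j$ and the coins. The client scores peer $j$ from this conversation, $X_0$ and the coins. It pulls the $L$ highest-scoring peers, with ties broken by index. Its output is any function of $X_0$, the coins, and the pulled models with their indices.

The exact Top-$K$ signature rule that SemanticDFL's search approximates is a ranking protocol. The approximate search falls under the general model.

### 2.2 Related Work

**Averaging with unknown neighbors.** Marienwald et al. [2] test which means are close and then average. They show that squared distances of order $\sigma^2\sqrt{\log N/M}$ can be resolved, and Blanchard et al. [3] extend this approach. Both assume access to all the data. Asadi et al. [4] and Galante et al. [5] study online, decentralized versions. Kuruzov et al. [6] study weights that cancel client biases.

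**Screening before downloading.** Besides SemanticDFL, Count Sketch distances have been used to screen Byzantine neighbors [7], and SAGE [8] probes peers sequentially before requesting one model. Sketching the test of [2] costs $\tilde O(K^3/p)$ bits (Prop. 1), which is the best bound we know how to obtain from earlier work.

**Communication lower bounds.** Our closest technical predecessor is Hadar et al. [9], who show that two parties need $\Theta(1/r^2)$ bits to estimate a correlation to within $r$. Vector versions appear in [10]. We use the main inequality of [9] as a black box. Strong data processing [11] and reductions that set one party against the rest [12] are standard tools.

**Sketches and energy arguments.** Our bits are the binary codes of Raginsky and Lazebnik [13], built on random Fourier features [14]. Steering an average by half-space conditions goes back to Blackwell [15]. Our potential is a damped-oscillator energy, as in analyses of momentum [16].

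**Beyond state-of-the-art.** The two-party bound of [9] suggests a cost of $K^2$ bits for each peer examined. We show that ranking does pay this cost, and that reusing the pulled models reduces it to about $K$ (Table 1).

Table 1. Control bits for speedup $K/2$ with $K$ pulls, under the conditions of Corollary 1.

| Protocol class | Lower bound | Upper bound |
|---|---|---|
| Ranking | $\Omega(K^3/p)$ | $O((K^3/p)\log^2N)$ |
| All protocols | $\Omega(K^2/p)$ | $O((K^2/p)\log^2K\log^2N)$ |

### 2.3 Motivation

The following account is informal and takes $\sigma=1$. For a nearby peer, $b$ signature bits reveal $\langle X_j-X_0,V\rangle$ to within about $\|V\|/\sqrt b$, for a direction $V$ chosen by the client. We need accuracy about $1/K$.

The natural direction is the current average minus $X_0$. It contains the client's own noise, so its norm is about $1$ and the test needs $b\approx K^2$. A contrast between $t$ pulled models, with coefficients summing to zero, can have norm about $1/\sqrt t$ and then needs only $b\approx K^2/t$. Such a contrast cannot see a bias common to all pulled models. It can, however, stop that bias from growing.

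### 2.4 Assumptions

All nodes follow the protocol. The values of $N$, $S$ and the common noise level $\sigma$ are known. The optima are fixed independently of the noise and the coins, and need not be bounded or separated. Logarithms are natural, $c$ and $C$ denote positive absolute constants, and $\tilde O,\tilde\Theta$ hide powers of $\log N$.

### 2.5 Scope and Limitations

We treat one client and one round, and a pull returns a raw local model. The lower bounds count overlay construction, so they do not exclude amortizing that cost over many queries. Our constants are not optimized, and we claim no practical gain at the network sizes tested in [1].

## 3 TrendPull

### 3.1 Design Overview

Rescale so that $\sigma=1$. The parameters are an integer $K$ with $2\le K\le S$ and a tolerance $0<\varepsilon\le1/(10K)$. Put
$$\kappa=\varepsilon/100,\qquad \ell=\log(N/\varepsilon),\qquad u_n=\max\{1,\ pn/2-\ell\}.$$
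The coins order the peers uniformly at random. The peer in position $n$ publishes $b_n=\lceil C_0\ell/(\kappa^2u_n)\rceil$ bits, where $C_0$ is a large absolute constant. The client scans the signatures in order and pulls every peer that passes two tests, until it holds $K$ models.

### 3.2 One-Bit Model Signatures

Every bit of every peer uses fresh public coins $g\sim\mathcal N(0,I_M)$, $\varphi\sim U[0,2\pi]$ and $\omega\sim U[-1,1]$. The bit published by peer $j$ is
$$q=\operatorname{sign}\big(\cos(\langle g,X_j\rangle+\varphi)+\omega\big).$$
It does not depend on the client's model. The client sets $\psi=\langle g,X_0\rangle+\varphi$. Given a direction $V$, it averages over the peer's bits to obtain
$$\hat\rho=\operatorname{avg}\big(2e\,q\cos\psi\big),\qquad \hat w=\operatorname{avg}\big(-2e\,q\,\langle g,V\rangle\sin\psi\big).$$
With $\Delta_j=X_j-X_0$, these estimate $\rho_j=\exp(1-\|\Delta_j\|^2/2)$ and $\rho_j\langle\Delta_j,V\rangle$, respectively.

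### 3.3 Trend-Based Selection

Let $Y_1,Y_2,\dots$ be the pulled models. For $t\ge2$ define
$$c_{t,s}=\frac{2s-t-1}{t(t-1)},\qquad V_t=\sum_{s=1}^tc_{t,s}Y_s,\qquad \nu_t=\sum_{s=1}^tc_{t,s}^2.$$
For $t\le1$ set all these quantities to zero. The *trend* $V_t$ is proportional to the least-squares slope of $Y_1,\dots,Y_t$. For $t\ge1$,
$$\sum_sc_{t,s}=0,\qquad \sum_s|c_{t,s}|\le1,\qquad \nu_t\le1/t.\tag{1}$$

When it holds $t-1$ models, the client takes $V=V_{t-1}$ and pulls the next peer if
$$\textbf{(D)}\quad\hat\rho\ge1-\varepsilon\sqrt t\qquad\text{and}\qquad\textbf{(T)}\quad\hat w\le\|V_{t-1}\|^2-\nu_{t-1}+\varepsilon .$$
It outputs $\bar Y=\frac1K\sum_{t\le K}Y_t$. As a safeguard, it outputs $X_0$ instead if fewer than $K$ peers pass or if $\|\bar Y-X_0\|>2$.

## 4 Theoretical Analysis

### 4.1 Setup and assumptions

In Secs. 4.1 and 4.2, the parameters are as in Sec. 3.1 and "similar" means $\varepsilon$-similar.

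**Assumption 1 (Similar peers).** The instance is $\varepsilon$-admissible.

**Assumption 2 (High dimension).** $M\ge C\ell/\varepsilon^2$ for a sufficiently large $C$.

**Lemma 1 (Good event).** *Under Assumptions 1 and 2, the following hold together with probability at least $1-3\varepsilon$.*

*(G1) For all $i,j\in\{0,\dots,N\}$, $|\langle Z_i,Z_j\rangle-\mathbf 1_{i=j}|\le\kappa$ and $|\langle Z_i,\delta_j\rangle|\le\kappa\|\delta_j\|$.*

*(G2) At each scanned position $n$, with peer $j$ and direction $V$, $|\hat\rho-\rho_j|\le\kappa\sqrt{u_n}$ and $|\hat w-\rho_j\langle\Delta_j,V\rangle|\le\kappa\sqrt{u_n}\,\|V\|$.*

*(G3) For each $n$, at least $pn/2-\ell$ of the first $n$ peers are similar.*

*Proof.* By the Gaussian and Bernstein tail bounds [17, Ch. 2], each inequality in (G1) fails with probability at most $2e^{-cM\kappa^2}$. A union bound and Assumption 2 give total failure probability at most $\varepsilon$.

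For (G2), condition on the models, the order, and the coins of earlier positions. This fixes $V$ and leaves the coins of position $n$ fresh. We have $\mathbb E[q\mid g,\varphi]=\cos(\psi+\langle g,\Delta_j\rangle)$. Averaging over $\varphi$ gives
$$\mathbb E[2q\cos\psi\mid g]=\cos\langle g,\Delta_j\rangle,\qquad \mathbb E[-2q\sin\psi\mid g]=\sin\langle g,\Delta_j\rangle .$$
Now $\mathbb E\cos\langle g,\Delta\rangle=e^{-\|\Delta\|^2/2}$. Differentiating along $V$ gives $\mathbb E[\langle g,V\rangle\sin\langle g,\Delta\rangle]=\langle\Delta,V\rangle e^{-\|\Delta\|^2/2}$. Both estimates are therefore unbiased. Their summands are bounded in absolute value by $2e$ and $2e|\langle g,V\rangle|$, so they are sub-Gaussian with norms $O(1)$ and $O(\|V\|)$. Position $n$ thus fails with probability at most $4e^{-cb_n\kappa^2u_n}\le\varepsilon/N$.

For (G3), let $R_n$ count the similar peers among the first $n$. Hoeffding's comparison with sampling with replacement [18, Thm. 4] gives $\mathbb Ee^{-R_n}\le(1-p+p/e)^n\le e^{-pn/2}$. By Markov's inequality, $\Pr(R_n<pn/2-\ell)\le e^{-\ell}=\varepsilon/N$. Union bounds over $n$ finish the proof. □

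### 4.2 Error bound through an energy inequality

We first show what each test certifies, and then that these certificates control the average.

**Lemma 2 (Distance test).** *Assume (G1), $1\le t\le K$ and $|\hat\rho-\rho_j|\le\kappa\sqrt t$. If $j$ is similar, it passes (D). If $j$ passes (D), then*
$$\|\delta_j\|^2\le3\varepsilon\sqrt t\le1,\qquad 0.9\le\rho_j\le1.1,\qquad\|\Delta_j\|\le2.$$

*Proof.* Expanding $\Delta_j=\delta_j+Z_j-Z_0$ and using (G1),
$$\big|\,\|\Delta_j\|^2-2-\|\delta_j\|^2\big|\le4\kappa+4\kappa\|\delta_j\|.\tag{2}$$
A similar peer has $\|\Delta_j\|^2\le2+\varepsilon+8\kappa$. Hence $\hat\rho\ge1-\varepsilon/2-4\kappa-\kappa\sqrt t\ge1-\varepsilon\sqrt t$.

Now let $j$ pass (D). Since $\varepsilon\sqrt t\le0.071$, we have $\rho_j\ge1-1.01\varepsilon\sqrt t\ge0.92$. Therefore
$$\|\Delta_j\|^2-2=-2\log\rho_j\le2(1-\rho_j)/\rho_j\le2.2\,\varepsilon\sqrt t,$$
and in particular $\|\Delta_j\|\le2$. By (2), $\|\delta_j\|^2\le2.2\varepsilon\sqrt t+6\kappa+2\kappa\|\delta_j\|^2$, which gives $\|\delta_j\|^2\le3\varepsilon\sqrt t$. Finally, (2) gives $\|\Delta_j\|^2\ge2-8\kappa$, so $\rho_j\le e^{4\kappa}\le1.1$. □

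Let $j_s$ be the $s$-th pulled peer and $d_s=\delta_{j_s}$ its bias. Define the mean and the trend of the biases,
$$a_t=\frac1t\sum_{s\le t}d_s,\qquad v_t=\sum_{s\le t}c_{t,s}d_s,\qquad v_0=0.$$

**Lemma 3 (Trend test).** *Under Assumption 1 and (G1)–(G3), TrendPull pulls $K$ peers, and for every $t\le K$,*
$$\|d_t\|^2\le3\varepsilon\sqrt t,\qquad\langle d_t,v_{t-1}\rangle\le3\|v_{t-1}\|^2+2\varepsilon.\tag{3}$$

*Proof.* We show by induction on the position that every scanned similar peer is pulled and every pulled peer satisfies (3).

Consider peer $j$ in position $n$, scanned when $t-1$ models are held. All earlier similar peers were pulled, so $t\ge1+R_{n-1}\ge R_n$. With (G3) this gives $t\ge u_n$. By (G2), Lemma 2 applies. If $j$ fails (D), it is neither similar nor pulled, so assume that it passes (D).

Write $V,v,\nu$ for $V_{t-1},v_{t-1},\nu_{t-1}$. The coefficients sum to zero, so $V=v+z$ with $z=\sum_sc_{t-1,s}Z_{j_s}$. The indices $0,j,j_1,\dots,j_{t-1}$ are distinct, and their biases have norm at most $1$. By (1) and (G1), each of
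$$\langle v,z\rangle,\quad\|z\|^2-\nu,\quad\langle\delta_j,z\rangle,\quad\langle Z_i,v\rangle,\quad\langle Z_i,z\rangle\qquad(i\in\{0,j\})$$
is at most $\kappa$ in absolute value. Hence
$$\big|\,\|V\|^2-\nu-\|v\|^2\big|\le3\kappa,\qquad|\langle\Delta_j,V\rangle-\langle\delta_j,v\rangle|\le5\kappa.\tag{4}$$
Since $\nu\le2/t$ and $3\kappa\le1/t$, we get $\|V\|\le\sqrt{3/t}+\|v\|$. The error of $\hat w$ in (G2) is then at most
$$\kappa\sqrt t\,\|V\|\le2\kappa+\kappa^2t+\tfrac14\|v\|^2\le3\kappa+\tfrac14\|v\|^2 .$$
Together with (4) and $\rho_j\le1.1$, this gives
$$|\hat w-\rho_j\langle\delta_j,v\rangle|\le0.09\,\varepsilon+\tfrac14\|v\|^2.\tag{5}$$
By (4), the threshold in (T) lies between $\|v\|^2+0.97\varepsilon$ and $\|v\|^2+1.03\varepsilon$.

If $j$ is similar, then $\rho_j\langle\delta_j,v\rangle\le0.55(\varepsilon+\|v\|^2)$. By (5), $\hat w\le0.64\varepsilon+0.8\|v\|^2$, so $j$ is pulled.

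If $j$ is pulled, then (5) gives $\rho_j\langle\delta_j,v\rangle\le1.25\|v\|^2+1.12\varepsilon$. Dividing by $\rho_j\ge0.9$ yields the second part of (3), and Lemma 2 gives the first.

This completes the induction. There are at least $K$ similar peers, so $K$ models are pulled. □

The distance bound in (3) alone gives only $\|a_K\|^2=O(\varepsilon\sqrt K)$. The trend condition replaces $\sqrt K$ by $\log K$.

**Lemma 4 (Energy inequality).** *Any vectors $d_1,\dots,d_K$ satisfying (3) have $\|a_K\|^2\le C\varepsilon\log K$.*

*Proof.* Fix $t\ge2$ and put $h=1/t$. Comparing the coefficients of each $d_s$ shows that
$$a_t=a_{t-1}+h(d_t-a_{t-1}),\qquad v_t=(1-2h)v_{t-1}+h(d_t-a_{t-1}).$$
Let $y_t=a_t-v_t$, and write $y,v$ for $y_{t-1},v_{t-1}$. Then
$$y_t=y+2hv,\qquad v_t=v+h(d_t-y-3v).$$
This is a damped oscillator with position $y$, velocity $v$ and driving force $d_t$. Define its energy as $\Phi_t=\|y_t\|^2+2\|v_t\|^2$. On expanding, the terms in $\langle y,v\rangle$ of first order in $h$ cancel:
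$$\Phi_t-\Phi_{t-1}=4h\big(\langle d_t,v\rangle-3\|v\|^2\big)+h^2\big(4\|v\|^2+2\|d_t-y-3v\|^2\big).$$
By (3), the first term is at most $8\varepsilon h$. By Cauchy–Schwarz, $\|y+3v\|^2\le\frac{11}2\Phi_{t-1}$, so the second term is at most $h^2(24\Phi_{t-1}+4\|d_t\|^2)$. Therefore
$$\Phi_t\le\Big(1+\frac{24}{t^2}\Big)\Phi_{t-1}+\frac{8\varepsilon}t+\frac{12\varepsilon}{t^{3/2}},\qquad\Phi_1=\|d_1\|^2\le3\varepsilon .$$
The product $\prod_t(1+24/t^2)$ converges, so $\Phi_K\le C\varepsilon\log K$. Finally, $\|a_K\|^2=\|y_K+v_K\|^2\le\frac32\Phi_K$. □

**Theorem 1 (Error and cost of TrendPull).** *Let $2\le K\le S\le N$, $0<\varepsilon\le1/(10K)$ and $\ell=\log(N/\varepsilon)$. TrendPull uses at most $K$ pulls, at most $B=N+C\ell^2/(p\varepsilon^2)$ control bits, and $O(BM)$ real operations. Under Assumptions 1 and 2,*
$$\mathbb E\|\hat\theta-\theta_0\|^2\le\sigma^2\Big(\frac1K+C\varepsilon\log K\Big).$$

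*Proof.* For $n>4\ell/p$ we have $u_n\ge pn/4$. Hence $\sum_n1/u_n\le4\ell/p+(4/p)\log N\le8\ell/p$, which gives the bound on $\sum_nb_n$. Each bit takes $O(M)$ operations, as does each recursive update of the trend.

On the good event, $K$ models are pulled. Each is within distance $2$ of $X_0$ by Lemma 2, so $\hat\theta=\bar Y$. With $\bar z=\frac1K\sum_sZ_{j_s}$, (G1) gives
$$\|\hat\theta-\theta_0\|^2=\|a_K+\bar z\|^2\le\|a_K\|^2+\frac1K+3\kappa,\tag{6}$$
and Lemmas 3 and 4 bound $\|a_K\|^2$.

In every case the safeguard ensures
$$\|\hat\theta-\theta_0\|^2\le8+2\|Z_0\|^2\le12+\tfrac12(\|Z_0\|^2-1)^2.$$
Since $\operatorname{Var}\|Z_0\|^2=2/M$, the complement of the good event contributes at most $36\varepsilon+1/M=O(\varepsilon)$. □

**Remark 1 (Near-oracle error).** For $\gamma\in(0,1]$, taking $\varepsilon=c\gamma/(K\log K)$ in Theorem 1 gives error at most $(1+\gamma)\sigma^2/K$. This is within a factor $1+\gamma$ of averaging $K$ peers known to share the client's optimum. The signature budget does not depend on $M$, whereas the signatures of [1] retain roughly a tenth of the parameters.

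**Proposition 1 (Cost of ranking).** *Under the hypotheses of Theorem 1, a ranking protocol with $K$ pulls and $O((K+\ell)\ell/(p\varepsilon^2))$ control bits has expected error at most $\sigma^2(1/K+C\varepsilon)$.*

*Proof.* The first $\min\{N,\lceil2(K+\ell)/p\rceil\}$ peers each send $\lceil C_0\ell/\kappa^2\rceil$ bits and receive the score $\hat\rho$. The others send nothing and score $-\infty$. The client averages the top $K$, with the same safeguard.

As in Lemma 1, with probability at least $1-3\varepsilon$, (G1) and (G3) hold and every finite score is within $\kappa$ of $\rho_j$. At least $K$ similar peers then have finite scores. By Lemma 2 with $t=1$, they score at least $1-\varepsilon$. So does every pulled peer, which therefore has $\|\delta_j\|^2\le3\varepsilon$ and $\|\Delta_j\|\le2$. Apply (6), and treat the failure event as in Theorem 1. □

### 4.3 Limits on control traffic

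**Theorem 2 (Signature–pull trade-off).** *Let $p=S/N\le1/2$ and $M\ge100S+k^2$. Suppose that a $(B,L)$-protocol has speedup $k$.*

*(a) Then $k\le C\big(1+pL+(p(B+N))^{1/2}\big)$.*

*(b) If it is a ranking protocol, then $k\le C\big(1+pL+(p(B+N))^{1/3}\big)$.*

The proof is in Appendix A. The term $pL$ is the expected number of similar peers found by pulling at random. The last term bounds what the control plane can add.

**Corollary 1 (Optimal budgets).** *There are constants $c,C>0$ such that the following holds. Let $K\le S\le c\min\{N,K^2\}$ and $M\ge C(S+K^2\log^2K\log N)$. Then the least $B$ that permits speedup $K/2$ with $K$ pulls obeys the bounds of Table 1, both among all protocols and among ranking protocols.*

*Proof.* The hypotheses give $K\ge1/c$, $p\le c$ and $pN\le cK^2$. For small $c$, Theorem 2 with $k=K/2$ and $L=K$ thus forces $pB=\Omega(K^2)$ in general and $pB=\Omega(K^3)$ for ranking.

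For the upper bounds, use Theorem 1 with $\varepsilon=c'/(K\log K)$ and Proposition 1 with $\varepsilon=c'/K$, for a small constant $c'$. In both cases $\ell=O(\log N)$. The additive term $N=S/p$ is at most $K^2/p$. □

**Remark 2 (What can be improved).** In this regime, no change of signature or similarity score brings exact Top-$K$ selection below order $K^3/p$. Changing the selection rule saves a factor of $K$, up to logarithms. After that, no overlay in our model can save more than logarithmic factors.

## 5 Conclusion

For one round of high-dimensional Gaussian mean estimation, in the regime of Corollary 1, the control plane of pull-based personalization costs $\tilde\Theta(K^2/p)$ bits. Ranking peers by similarity costs $\tilde\Theta(K^3/p)$. The saving comes from testing each candidate against the models already pulled. The logarithmic gap, multiple training rounds and non-quadratic losses remain open.

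## A Lower Bound for Signature-Based Search

We show that an accurate protocol must pull, or talk at length with, many similar peers. It cannot do so without spending comparable effort on a typical dissimilar peer.

### A.1 A two-party inequality

Alice and Bob hold standard Gaussian vectors $U,U'\in\mathbb R^M$, respectively. Under $P_1$, the coordinate pairs are independent and jointly Gaussian with correlation $r$. Under $P_0$, the two vectors are independent.

**Fact 1** (Hadar et al. [9], inequality (10), from Theorems 4 and 5). *For the transcript $\Pi$ of any finite interactive protocol,*
$$D\big(P_1^{U,\Pi}\,\big\|\,P_0^{U,\Pi}\big)\le r^2I_{P_1}(\Pi;U,U')\le r^2H_{P_1}(\Pi).$$

**Lemma 5 (Comparable effort).** *Let $\tau$ be a positive integer with $r^2\tau\le1$. Consider a deterministic protocol that Alice stops, at a time of her choice, after $T\le\tau$ bits. Let $f$ be a function of $U$ and the transcript with $T/\tau\le f\le1$. Then*
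$$\mathbb E_1f\le11\,\mathbb E_0f+2/\tau .$$

*Proof.* Let Alice announce "continue" before each bit and "stop" at the end. The resulting transcripts are prefix-free and have length $2T+1$, so $H_{P_1}(\Pi)\le(2\tau\,\mathbb E_1f+1)\log2$. By Fact 1, the divergence $D$ is at most $(2\mathbb E_1f+1/\tau)\log2$.

The Donsker–Varadhan inequality and the bound $e^{2f}\le1+(e^2-1)f$ give
$$2\,\mathbb E_1f\le D+\log\mathbb E_0e^{2f}\le(2\log2)\,\mathbb E_1f+\frac{\log2}\tau+(e^2-1)\,\mathbb E_0f.$$
Rearrange, using $2-2\log2>0.6$. □

### A.2 The hard distribution

Rescale so that $Z_j\sim\mathcal N(0,I)$, that is, $\sigma^2=M$. We may assume $k\ge48$. Put $m=\lfloor k/48\rfloor$, so that $48m\le k\le96m$.

Draw $\xi_0,\dots,\xi_N\sim\mathcal N(0,I)$ and labels $A_1,\dots,A_N\sim\mathrm{Bernoulli}(p)$, all independently. Set $\theta_0=\xi_0/\sqrt m$. If $A_j=1$, call $j$ a *member* and set $\theta_j=\theta_0$. Otherwise set $\theta_j=\xi_j/\sqrt m$.

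Let $T_j$ be the number of bits on link $j$. We define a cap $\tau$ and an event $F_j$ for each part of Theorem 2.

- *Part (a):* $\tau=m$, and $F_j$ is the event that $j$ is pulled.
- *Part (b):* $\tau=m^2$, and $F_j$ is the event that $j$ is among the $L$ highest-scoring peers in the set consisting of $j$ and all non-members.

In both cases, $F_j$ holds whenever $j$ is pulled, and it holds for at most $L$ non-members. Define the *effort* spent on $j$ and the total effort spent on members:
$$f_j=\max\big\{\mathbf 1_{F_j},\ \min\{T_j/\tau,1\}\big\},\qquad W=\sum_jA_jf_j .$$

**Lemma 6 (Effort on members is limited).** *If $p\le1/2$, then $\mathbb EW\le22p\big(L+(B+N)/\tau\big)$.*

*Proof.* Fix $j$, and give Bob $U'=X_j/\sqrt{1+1/m}$.

In part (a), give Alice $U=\xi_0$. Condition on the coins, on $Z_0$, and on $(A_i,\xi_i,Z_i)$ for all peers $i\ne j$. Alice now knows every model except $X_j$, so she can simulate the client and all other peers. She stops when $j$ is about to be pulled, when link $j$ has carried $\tau$ bits, or when the protocol ends. Given $A_j=1$, the inputs have correlation $r=(m+1)^{-1/2}$.

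In part (b), give Alice $U=X_0/\sqrt{1+1/m}$. Condition on the coins, on the labels of all peers $i\ne j$, and on the models of the non-members among them. Alice can compute the scores of these non-members. She runs the conversation with $j$ until it ends or reaches $\tau$ bits. Given $A_j=1$, the inputs have correlation $r=(m+1)^{-1}$.

In both parts, the conditioning is independent of $(A_j,U,U')$, the inputs are independent given $A_j=0$, and $r^2\tau\le1$. When Alice stops she knows $f_j$, and $f_j$ is at least the number of exchanged bits divided by $\tau$. Applying Lemma 5 and averaging over the conditioning,
$$\mathbb E[f_j\mid A_j=1]\le11\,\mathbb E[f_j\mid A_j=0]+2/\tau .$$
We always have $\sum_j(1-A_j)f_j\le L+B/\tau$. Since $1-p\ge1/2$, it follows that $\sum_j\mathbb E[f_j\mid A_j=0]\le2(L+B/\tau)$. Substituting into $\mathbb EW=p\sum_j\mathbb E[f_j\mid A_j=1]$ gives the claim. □

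**Lemma 7 (Effort on members is necessary).** *If the protocol has speedup $k$ and $M\ge100S+k^2$, then $\mathbb EW>m/8$.*

*Proof.* Let $J$ be the number of members, and let $\mathcal E$ be the event $\|\hat\theta-\theta_0\|^2\le M/(12m)$.

A binomial variable with integer mean has that mean as its median [19], so $\Pr(J\ge S)\ge1/2$. When $J\ge S$ the instance is $0$-admissible, and the expected error is at most $M/k\le M/(48m)$. Markov's inequality gives $\Pr(\mathcal E)\ge\frac12\cdot\frac34=\frac38$.

Suppose that $\mathbb EW\le m/8$. Then $\Pr(W>m)\le1/8$. Also $\Pr(J>16S)\le1/16$. Condition on labels with $J\le16S$, on the coins, and on the non-members' models. All of these are independent of $\theta_0$ and of the noises of the client and the members. We bound the conditional probability of $\mathcal E\cap\{W\le m\}$ by counting *patterns*.

In part (a), the pattern consists of the set $H$ of members with $f_j=1$ and the link transcripts of the other members. If $W\le m$, then $|H|\le m$. The other members are not pulled, and their transcripts have total length at most $m\tau=m^2$. The number of such patterns is at most
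$$2^J\binom{m^2+J}{J}2^{m^2}\le4^{J+m^2}.$$
The protocol can be replayed from the pattern, $X_0$ and $(X_j)_{j\in H}$.

In part (b), the pattern is the set $H$ of pulled members, and $|H|\le m$ if $W\le m$. There are at most $2^J$ patterns. The other pulled peers are the $L-|H|$ highest-scoring non-members, which are determined by $X_0$ and the conditioning.

In both parts, each fixed pattern therefore defines a function of $X_0$ and $(X_j)_{j\in H}$ that equals $\hat\theta$ whenever that pattern occurs. We set this function to zero on inputs where the replay is inconsistent.

For a fixed $H$, the posterior of $\theta_0$ given these at most $m+1$ models is an isotropic Gaussian. Its coordinate variance is at least $1/(2m+1)\ge1/(3m)$. A ball of given radius has the largest posterior mass when centered at the posterior mean. So the function lies within squared distance $M/(12m)$ of $\theta_0$ with probability at most
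$$\Pr(\chi^2_M\le M/4)\le\big(e^{3/4}/4\big)^{M/2}\le e^{-0.3M},$$
by the Chernoff bound. A union bound over patterns shows that $\mathcal E\cap\{W\le m\}$ has conditional probability at most $4^{16S+m^2}e^{-0.3M}\le1/8$.

Altogether $\Pr(\mathcal E)\le\frac18+\frac1{16}+\frac18<\frac38$, a contradiction. □

### A.3 Proof of Theorem 2

Lemmas 6 and 7 give
$$m<176\,pL+176\,p(B+N)/\tau .$$
Hence either $m<352\,pL$ or $m\tau<352\,p(B+N)$. The product $m\tau$ equals $m^2$ in part (a) and $m^3$ in part (b). Since $k\le96m$, both claims follow. □
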